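# A worst-case sixth-power law for the restarts of OASIS-opt

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OASIS test for contingency tables learns row and column scores on training data and evaluates a bilinear statistic on held-out data. Its main instantiation, OASIS-opt, finds the scores by alternating maximization from random starts, and its authors left open how many starts are needed. We determine the worst-case exponent up to a constant factor. For $I\times J$ tables with $d=\min(I,J)$, reaching a fraction $\rho\le 1/2$ of the optimal training objective takes $K$ Gaussian starts, where $\log(2K)\asymp 1+d\rho^6$. When $\rho\to0$ and $d\rho^6\to\infty$, the constant lies between $\pi/4$ and $\pi^2/8$. The guarantee holds after one iteration, for every real matrix. It therefore applies to the classical fixed-point method for $L_1$-PCA, and improves on the exponent $d\rho^2$ of random search. The lower bound holds after any number of iterations, on a table with two perfectly separated groups. No start distribution chosen from the margins improves the order of the exponent, and on sufficiently tall tables neither does one chosen from the column Gram matrix. Starts with entries $\pm1$ can all fail at $\rho$ of order $d^{-1/2}$. Finally, we construct sparse two-group alternatives on which exact optimization has power tending to one, while subexponentially many Gaussian or random sign starts have asymptotic power at most the nominal level.

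---

A test for a contingency table is more useful when it also says which rows and columns caused the rejection. Baharav, Tse and Salzman (1) designed OASIS for this purpose. The test assigns a score to each row and each column, and Hoeffding's inequality gives a finite-sample p-value for any scores chosen independently of the test data. Validity therefore does not depend on how well the scores are chosen, but power and interpretation do.

OASIS-opt chooses the scores by alternately maximizing over rows and over columns. The problem is not convex, so (1) suggests restarting from several random points, and defers the question of how many (their Section 4.A). The same iteration appears elsewhere. It is Boyd's power method for the $\ell_2\to\ell_1$ operator norm (2) and Kwak's algorithm for $L_1$-PCA (3). Its version with binary column scores is used in taxicab correspondence analysis (4).

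Earlier analyses of this iteration and its variants establish finite termination or linear convergence to a critical point (5–7). Poor fixed points are a known difficulty, addressed in practice by bit flipping (8) or by many parallel starts (9). The only global guarantee for arbitrary matrices that we know of is the one inherited from the starting point: random search reaches a small fraction $\rho$ of the optimum in $\exp(O(1+d\rho^2))$ trials. For general convex bodies given by an oracle, polynomially many queries cannot improve on the order of this ratio (10); see (11) for the binary analogue. Semidefinite programming reaches any ratio below $\sqrt{2/\pi}$ in polynomial time (12, 13), and any larger ratio is NP-hard (14). These results leave the ratio of the iteration itself anywhere between $d^{-1/2}$ and a constant.

For intuition, consider patients infected by one of two strains that share no sequences. Suppose each patient also over-expresses one sequence of their own strain, by a fraction $\theta$ of their reads. Then almost any roughly balanced partition of the patients reinforces itself, with strength $\theta^2$. The strains pull the partition toward the truth with a strength equal to its current correlation with the strain labels. After one step from a random start that correlation is about $1/(\theta\sqrt d)$. So the iteration stops as soon as $\theta^3\gg d^{-1/2}$, at a fraction of about $\theta$ of the optimum.

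Below we make this example precise and prove that, up to constants, no matrix is worse. We then treat other initializations, binary column scores, and the power of the resulting test. All proofs are in Section 8.

## 1. Problem Formulation

Let $X\in\mathbb N^{I\times J}$ have positive column totals and grand total $M$, and let $d=\min(I,J)\ge2$. The residual matrix of (1) is

$$A=\tilde X=\Big(X-\tfrac1M X\mathbf 1\mathbf 1^\top X\Big)\operatorname{diag}\big(X^\top\mathbf 1\big)^{-1/2}.$$

We write the $[0,1]$-valued row scores of (1) as $(\mathbf 1+f)/2$ with $f\in[-1,1]^I$. Since $\mathbf 1^\top A=0$, the OASIS statistic is $S=\frac12f^\top Ac$. For a unit vector $c$ orthogonal to the square roots of the column totals, the p-value bound is $2e^{-2S^2}$. OASIS-opt aims to attain

$$\lambda=\max_{f\in[-1,1]^I,\ \|c\|\le1}f^\top Ac=\max_{\|c\|\le1}\|Ac\|_1=\max_{f\in[-1,1]^I}\|A^\top f\|,$$

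where $\|\cdot\|$ is the Euclidean norm. From a start $c^{(0)}$ it iterates

$$f^{(t)}=\operatorname{sgn}\big(Ac^{(t-1)}\big),\qquad c^{(t)}=\frac{A^\top f^{(t)}}{\|A^\top f^{(t)}\|}, \qquad [1]$$

with $\operatorname{sgn}(0)=-1$ and $0/0=0$. The *value* of the run is $V=\sup_{t\ge1}\|Ac^{(t)}\|_1$. A run with $V=\rho\lambda$ obtains a fraction $\rho^2$ of the best p-value exponent on the table being optimized.

A *Gaussian start* is a standard normal vector in $\mathbb R^J$. A *random sign start* is uniform on $\{\pm1\}^J$.

**Definition 1 (Restart number).** $K^\star(I,J,\rho)$ is the least $K$ such that, on every $I\times J$ table, the best of $K$ independent Gaussian starts has $V\ge\rho\lambda$ with probability at least $1/2$.

Throughout, $\beta=\sqrt{2/\pi}$ and $\bar\Phi$ is the standard normal upper tail.

## 2. A two-group table that traps the iteration

Let $m$ be even, and let $z\in\{\pm1\}^m$ be group labels with $\mathbf 1^\top z=0$. For rational $\theta$, and $n$ such that all entries are integers, define the $m\times m$ table

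$$X_\theta=n\Big[\theta\,\mathrm{Id}+\frac{1-\theta}{m}\big(\mathbf 1\mathbf 1^\top+zz^\top\big)\Big].$$

Column $j$ places a fraction $\theta$ of its counts on row $j$ and spreads the rest evenly over the rows of its group. The groups have disjoint supports, and the objective is maximized at $f=z$, $c=z/\sqrt m$.

**Proposition 1.** *Let $0<\theta\le1/2$, and run Eq. [1] on $X_\theta$ from a Gaussian start. Except with probability*

$$6\exp\left(-\frac{m\,\theta^6}{2(\beta+\theta)^2(1+\theta^2)^2}\right),$$

*the first iterate is a fixed point, $V<\theta\sqrt{1+\theta^2}\,\lambda$, and the absolute cosine between $\operatorname{sgn}(c^{(1)})$ and $z$ is less than $\theta^2$.*

This cosine is the measure of biological relevance used in (1). For example, take $10^4$ samples and $\theta=1/2$. Fewer than one start in $10^{12}$ then reaches 56% of the optimum.

Damping the iteration does not help. The proof confines the run to a convex cone, so the bound on the objective also holds for projected subgradient ascent with any positive step sizes. The mechanism is related to the observation of Kanter and Sompolinsky (15) that self-couplings shrink the basins of stored patterns in associative memories.

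## 3. Analysis of Gaussian initialization

**A. A guarantee for every matrix.** The example is matched by a bound that uses only the first iteration.

**Proposition 2.** *Let $A$ be any real matrix of rank $r\ge1$. Let $0<\epsilon<1$, let $\rho>0$ satisfy $\rho^2<(1-\epsilon)\beta$, and set*

$$s=\max\left\{1,\ \frac{(1+\epsilon)^2\rho^3\sqrt r}{\beta\,\big((1-\epsilon)\beta-\rho^2\big)}\right\}.$$

*From a Gaussian start,*

$$\mathbb P\big(\|Ac^{(1)}\|_1\ge\rho\lambda\big)\ \ge\ \frac{\epsilon^4}{37}\,\bar\Phi(s).$$

To see where the exponent comes from, scale so that $\lambda=1$ and let $T$ be the sum of the row norms of $A$. If $T\gtrsim\rho\sqrt r$, a random direction already has value $\rho$. Otherwise, a start with component $s$ along the maximizer fixes the signs of rows that carry a fraction $s/T$ of the optimum. The next iterate has value at least the *square root* of that fraction. So $s\approx\rho^3\sqrt r$ is enough.

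**B. The restart number.** Together, the two propositions answer the question of (1) in the worst case.

**Corollary 1.** *For all $d\ge2$ and $0<\rho\le1/2$, with absolute implied constants,*

$$\log\big(2K^\star(I,J,\rho)\big)\asymp 1+d\rho^6 .$$

*If $\rho\to0$ and $d\rho^6\to\infty$, then*

$$\Big(\frac\pi4-o(1)\Big)d\rho^6\ \le\ \log K^\star\ \le\ \Big(\frac{\pi^2}8+o(1)\Big)d\rho^6 .$$

Thus a sufficiently large constant number of starts has worst-case ratio of order $d^{-1/6}$. Polynomially many starts give order $(\log d/d)^{1/6}$, and a constant ratio needs exponentially many. When the asymptotic bounds are solved for $\rho$, they differ by the factor $(\pi/2)^{1/6}<1.08$.

## 4. Other approaches to selecting the scores

**A. Arbitrary and spectral initialization.** The failure in Proposition 1 is not a defect of the Gaussian distribution. Write $X_{\rm corr}=\operatorname{diag}(X\mathbf 1)^{-1/2}\tilde X$ for the matrix of correspondence analysis.

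**Proposition 3.** *Let $0<\rho\le1/2$. Consider any rule that assigns a start distribution to each $I\times J$ table, and suppose that either*

*(a) the rule depends only on the row and column totals; or*

*(b) $I\ge350J/\rho^2$, and the rule depends only on those totals, $\tilde X^\top\tilde X$ and $X_{\rm corr}^\top X_{\rm corr}$.*

*Then there is an $I\times J$ table on which $\mathbb P(V\ge\rho\lambda)\le7\exp(-d\rho^6/768)$.*

Part (b) covers starts computed from the singular values and right singular subspaces of either matrix. On tables this tall, that information does not improve the order of the worst-case exponent.

**B. Sign initialization.** A random partition of the samples is a natural start, and OASIS-rand in (1) draws its column scores in this way. In the worst case it is much weaker than a Gaussian start.

**Proposition 4.** *Let $d\ge4$ and $k=\lfloor d/4\rfloor$. There is an $I\times J$ table on which every start in $\{\pm1\}^J$ has $V\le4\lambda/\sqrt k$. Conversely, on every matrix of rank $r\ge1$, a random sign start has $V\ge\lambda/(8\sqrt r)$ with probability at least $1/8$.*

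So for large $d$, trying all $2^J$ sign starts gives a weaker guarantee than trying a constant number of Gaussian ones.

**C. Binary column scores.** One may want $c$ itself to be a partition. The target is then the $\ell_\infty\to\ell_1$ (cut) norm $\lambda_\infty=\max_{c\in\{\pm1\}^J}\|Ac\|_1$, and the column update becomes $c^{(t)}=\operatorname{sgn}(A^\top f^{(t)})$. The sixth power becomes a fourth.

**Proposition 5.** *Let $0<\rho\le1/4$, and run the binary iteration from a Gaussian start. For every real matrix with $J$ columns,*

$$\mathbb P(V\ge\rho\lambda_\infty)\ \ge\ \min\big\{1/25,\ \rho\,\bar\Phi(34\rho^2\sqrt J)\big\}.$$

*There is an $I\times J$ table on which this probability is at most $6\exp(-d\rho^4/192)$.*

For $I\ge J$, the logarithm of the restart number is therefore of order $J\rho^4$, up to an additive $O(\log(1/\rho))$. Random search gives the exponent $J\rho^2$ (11).

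## 5. Power analysis

The preceding results concern the table on which the scores are trained. In sparse tables, the same self-reinforcement can remove the power of the held-out test. The cause is rows that are observed only once, such as those created by sequencing errors.

**Proposition 6.** *Fix $\alpha\in(0,1)$, and let $K=e^{o(J)}$ as $J\to\infty$ through even values. There are $I$, $n$ and two row distributions, each shared by half of the columns, with the following property. Draw independent training and test tables with $n$ counts per column, and reject when the OASIS p-value bound on the test table is at most $\alpha$.*

*(a) If the scores exactly maximize the training objective, the power tends to 1.*

*(b) Suppose the scores are iterates, with $t\ge1$, from $K$ runs of Eq. [1] on the training table with Gaussian or random sign starts. Suppose they are selected without the test table. Then the power is at most $\alpha+o(1)$.*

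In this example the runs attain $1-o(1)$ of the optimal training objective, but almost all of that value is noise. So a good approximation ratio does not by itself imply power on sparse tables.

## 6. Discussion

Within alternating maximization, one inexpensive choice matters. Gaussian starts in place of signs raise the worst-case ratio from order $d^{-1/2}$ to order $d^{-1/6}$. Further iterations give no improvement in order, and $K$ restarts gain only a factor of order $(\log K)^{1/6}$. To obtain a constant ratio on all tables in polynomial time, one can use semidefinite rounding instead (13, 17).

These are worst-case statements, and they do not show that OASIS-opt failed on the data analyzed in (1). For $d=100$ and $\rho=1/2$ the quantity $d\rho^6$ is below 2. The traps become relevant for tables with thousands of rows and columns.

We have not determined the constant between $\pi/4$ and $\pi^2/8$, and we have not optimized the prefactor in Proposition 2. We also do not know the best exponent for spectral starts on nearly square tables, where Proposition 3(b) does not apply.

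## 7. Conclusion

For $\rho\le1/2$, the worst-case number of Gaussian restarts that OASIS-opt needs to reach a fraction $\rho$ of its training optimum has exponent of order $d\rho^6$. One iteration attains this order on every matrix, and a simple two-group table shows that no number of iterations improves it. The p-value remains valid throughout, but the local search can lose both the sample partition and, on sparse tables, the rejection.

## References

1. TZ Baharav, D Tse, J Salzman, An interpretable, finite sample valid alternative to Pearson's $X^2$ for scientific discovery. Preprint (2023).
2. DW Boyd, The power method for $\ell^p$ norms. *Linear Algebra Appl.* **9**, 95–101 (1974).
3. N Kwak, Principal component analysis based on L1-norm maximization. *IEEE Trans. Pattern Anal. Mach. Intell.* **30**, 1672–1680 (2008).
4. V Choulakian, Taxicab correspondence analysis. *Psychometrika* **71**, 333–345 (2006).
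5. C Kim, D Klabjan, A simple and fast algorithm for L1-norm kernel PCA. *IEEE Trans. Pattern Anal. Mach. Intell.* **42** (2020).
6. P Wang, H Liu, AMC So, Linear convergence of a proximal alternating minimization method with extrapolation for $\ell_1$-norm principal component analysis. arXiv:2107.07107 (2021).
7. Y Yang, On finite-step convergence of the non-greedy algorithm and proximal alternating minimization method with extrapolation for $L_1$-norm PCA. arXiv:2302.07712 (2023).
8. PP Markopoulos, S Kundu, S Chamadia, DA Pados, Efficient L1-norm principal-component analysis via bit flipping. arXiv:1610.01959 (2016).
9. P Richtárik, M Jahani, SD Ahipaşaoğlu, M Takáč, Alternating maximization: unifying framework for 8 sparse PCA formulations and efficient parallel codes. arXiv:1212.4137 (2012).
10. A Brieden, P Gritzmann, R Kannan, V Klee, L Lovász, M Simonovits, Deterministic and randomized polynomial-time approximation of radii. *Mathematika* **48**, 63–105 (2001).
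11. S Khot, A Naor, Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM J. Comput.* **38**, 1448–1463 (2008).
12. Y Nesterov, Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* **9**, 141–160 (1998).
13. M McCoy, JA Tropp, Two proposals for robust PCA using semidefinite programming. *Electron. J. Stat.* **5**, 1123–1160 (2011).
14. J Briët, O Regev, R Saket, Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.* **13** (2017).
15. I Kanter, H Sompolinsky, Associative recall of memory without errors. *Phys. Rev. A* **35**, 380–392 (1987).
16. RE Rietz, A proof of the Grothendieck inequality. *Israel J. Math.* **19**, 271–276 (1974).
17. N Alon, A Naor, Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* **35**, 787–803 (2006).
18. AC Yao, Probabilistic computations: toward a unified measure of complexity. *Proc. 18th FOCS*, 222–227 (1977).

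## 8. Proofs

We use four standard inequalities.

- *Hoeffding.* If $Z$ is a sum of independent variables with ranges of lengths $l_i$, then $\mathbb P(Z-\mathbb EZ\ge t)\le\exp(-2t^2/\sum l_i^2)$.
- *Paley–Zygmund.* If $Z\ge0$ and $0<a<1$, then $\mathbb P(Z\ge a\,\mathbb EZ)\ge(1-a)^2(\mathbb EZ)^2/\mathbb EZ^2$.
- *Cantelli.* For $t>0$, $\mathbb P(Z>\mathbb EZ-t)\ge t^2/(t^2+\operatorname{Var}Z)$.
- *Even functions of Gaussians.* Let $N_1,N_2$ be jointly Gaussian and standard, with correlation $\omega$. If $F,G$ are bounded and even, then $|\operatorname{Cov}(F(N_1),G(N_2))|\le\omega^2\operatorname{sd}F(N_1)\operatorname{sd}G(N_2)$. This follows from Mehler's formula, since even functions have no Hermite component of degree one.

We also need to turn matrices into tables. Let $B$ be a rational matrix of size at most $I\times J$, with entries in $[-1,1]$ and zero row and column sums. Pad it with zeros to size $I\times J$, and let $N$ be a common denominator of its entries. Then

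$$X=N\big(\mathbf 1\mathbf 1^\top+B\big) \qquad [2]$$

is a table with constant row totals and constant column totals. It has $\tilde X=\sqrt{N/I}\,B$ and $X_{\rm corr}=B/\sqrt{IJ}$. Neither positive scaling nor zero padding changes $V/\lambda$ or $V/\lambda_\infty$.

### A. Proof of Proposition 1

In $\mathbb R^m$ define the projections $H=\mathrm{Id}-\mathbf 1\mathbf 1^\top/m$, $\Pi=zz^\top/m$ and $Q=H-\Pi$. The residual matrix of $X_\theta$ is $\sqrt n\,A_\theta$, where

$$A_\theta=\theta H+(1-\theta)\Pi=\theta Q+\Pi .$$

For $0<\theta\le1$ this matrix is symmetric, has spectral norm 1, fixes $z$, and satisfies $A_\theta^2=A_{\theta^2}$. Hence $\lambda(A_\theta)=\sqrt m$ and $\lambda_\infty(A_\theta)=m$.

For $f\in\{\pm1\}^m$ put $\bar f=\mathbf 1^\top f/m$ and $b=z^\top f/m$. Then $(A_\theta f)_i=\theta(f_i-\bar f)+(1-\theta)bz_i$, so

$$f_i(A_\theta f)_i\ge\theta(1-|\bar f|)-|b|,\qquad f^\top A_\theta f\le m(\theta+b^2). \qquad [3]$$

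**Lemma 1.** *Let $0<\theta\le1$ and $x>0$. Let $g$ be standard normal and $f=\operatorname{sgn}(A_\theta g)$. Except with probability $6e^{-mx^2/2}$, the vector $A_\theta g$ has no zero entry and $\max(|\bar f|,|b|)<(1+\beta/\theta)x$.*

*Proof.* Zero entries have probability zero. The variables $\mathbf 1^\top g/m$ and $z^\top g/m$ are $\mathcal N(0,1/m)$, so each exceeds $x$ in absolute value with probability at most $e^{-mx^2/2}$. Suppose neither does. Then $(A_\theta g)_i=\theta(g_i+e_i)$ with
$$|e_i|\le x+\frac{1-\theta}{\theta}x=\frac x\theta .$$
For each of the four vectors $\sigma\in\{\pm\mathbf 1,\pm z\}$, it follows that $\sigma_if_i\le\operatorname{sgn}(\sigma_ig_i+x/\theta)$.

Unconditionally, these right-hand sides are independent signs with mean $\mathbb P(|g_1|<x/\theta)\le\beta x/\theta$. By Hoeffding's inequality, their average reaches $\beta x/\theta+x$ with probability at most $e^{-mx^2/2}$. A union bound over the six events finishes the proof. ∎

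Apply the lemma with $x=\theta^3/((\beta+\theta)(1+\theta^2))$. Outside its exceptional event, $f=f^{(1)}$ satisfies $\max(|\bar f|,|b|)<\theta^2/(1+\theta^2)$. Therefore
$$|b|<\theta^2(1-|\bar f|).$$

Consider the convex cone

$$\mathcal C_f=\{c:\ f_i(A_\theta c)_i>0\text{ for all }i\}.$$

It contains the start. By Eq. [3] with $\theta^2$ in place of $\theta$, it also contains $A_\theta f$. So $f^{(2)}=f$, the first iterate is fixed, and

$$V^2=\|A_\theta f\|^2=f^\top A_{\theta^2}f<m(\theta^2+\theta^4).$$

Eq. [3] with $\theta$ itself gives $\operatorname{sgn}(c^{(1)})=f$. The absolute cosine of this vector with $z$ is $|b|<\theta^2$. ∎

On $\mathcal C_f$ the objective is the linear function $\langle A_\theta f,c\rangle$, and its gradient lies in $\mathcal C_f$. This justifies the remark on step sizes in Section 2.

### B. Proof of Proposition 2

Let $a_i$ be the rows of $A$. Put $h(c)=\|Ac\|_1$, $T=\sum_i\|a_i\|$ and $v=A^\top f^{(1)}$. Let $P$ be the orthogonal projection onto the row space. For standard normal $g$, linearity and Minkowski's inequality give

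$$\mathbb Eh(g)=\beta T,\qquad \mathbb Eh(g)^2\le T^2. \qquad [4]$$

**Lemma 2.** *Let $y$ be a unit vector with $h(y)=\lambda$. Then $h(c)\ge\lambda|\langle c,y\rangle|$ for all $c$. For any start with $Pc^{(0)}\ne0$,*

$$h(c^{(1)})\ge\frac{h(c^{(0)})}{\|Pc^{(0)}\|}\qquad\text{and}\qquad h(c^{(1)})^2\ge\lambda\,|\langle v,y\rangle| .$$

*Proof.* Let $f^\star=\operatorname{sgn}(Ay)$. Then $\langle A^\top f^\star,y\rangle=\lambda$ and $\|A^\top f^\star\|\le\lambda$, which forces $A^\top f^\star=\lambda y$. Hence $h(c)\ge|f^{\star\top}Ac|=\lambda|\langle c,y\rangle|$.

Next, $h(c^{(1)})\ge f^{(1)\top}Ac^{(1)}=\|v\|$. Since $h(c^{(0)})=\langle v,Pc^{(0)}\rangle$, Cauchy–Schwarz gives the first displayed bound. For the second,
$$h(c^{(1)})^2\ge h(c^{(1)})\,\|v\|=h(v)\ge\lambda|\langle v,y\rangle|. \qquad ∎$$

The next lemma applies to any unit vector $y$ with $h(y)=1$. Write $a_i=t_iy+u_i$ with $u_i\perp y$, and put $\tau_i=|t_i|$. For the rest of this subsection, sums run over the rows with $\tau_i>0$. Set $\kappa_i=\|u_i\|/\tau_i$. Then
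$$\sum_i\tau_i=1,\qquad \sum_i\tau_i\kappa_i\le T .$$
For a Gaussian start $g$ and $s>0$, define

$$\chi_i=\mathbb 1\{|\langle u_i,g\rangle|<s\tau_i\},\qquad p_i=\mathbb E\chi_i,\qquad Y=\sum_i\tau_i\chi_i .$$

**Lemma 3.** *We have $p_i\ge\beta s/(s+\kappa_i)$. For every $\ell>0$,*
$$\mathbb P(|\langle v,y\rangle|\ge\ell)\ge\bar\Phi(s)\,\mathbb P(Y\ge\ell).$$

*Proof.* If $u_i=0$ then $p_i=1$. Otherwise $p_i=\beta\int_0^{s/\kappa_i}e^{-t^2/2}dt$, so it suffices to show $\int_0^xe^{-t^2/2}dt\ge x/(1+x)$ for $x\ge0$. The function $2\log(1+t)-t^2/2$ is concave and is nonnegative at $0$ and $2$. Hence $e^{-t^2/2}\ge(1+t)^{-2}$ on $[0,2]$, which settles $x\le2$. For $x\ge2$ the integral exceeds 1.

Now condition on the component of $g$ orthogonal to $y$. This fixes $Y$ and leaves $\xi=\langle g,y\rangle$ standard normal. We have $\langle v,y\rangle=\phi(\xi)$, where

$$\phi(\xi)=\sum_it_i\operatorname{sgn}\big(\langle u_i,g\rangle+\xi t_i\big).$$

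Each summand is nondecreasing in $\xi$. Those with $\chi_i=1$ rise from $-\tau_i$ to $\tau_i$ between $-s$ and $s$. So $\phi(s)-\phi(-s)\ge2Y$. Consequently, either $\phi\ge Y$ on $[s,\infty)$ or $\phi\le-Y$ on $(-\infty,-s]$. Each half-line has probability $\bar\Phi(s)$. ∎

To prove the proposition, scale so that $\lambda=1$ and take $y$ to be a maximizer. Put $R=(1+\epsilon)\rho\sqrt r/\beta$.

*Case 1: $T\ge R$.* The variable $Z=h(g)/\|Pg\|$ depends only on the direction of $Pg$, so it is independent of $\|Pg\|$. By Eq. [4],
$$\mathbb EZ\ge\frac{\beta T}{\sqrt r}\ge(1+\epsilon)\rho,\qquad \mathbb EZ^2\le \frac{T^2}{r}.$$
Paley–Zygmund gives $\mathbb P(Z\ge\rho)\ge\beta^2\epsilon^2/(1+\epsilon)^2\ge\epsilon^4/37$. By Lemma 2, $h(c^{(1)})\ge Z$.

*Case 2: $T<R$.* By Lemmas 2 and 3, it is enough to prove $\mathbb P(Y\ge\rho^2)\ge\epsilon^4/37$. We bound $Y$ below by a reweighted sum whose variance can be controlled. Define

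$$q_i=\frac{\beta s}{s+\kappa_i+\epsilon R},\qquad Y'=\sum_i\tau_i\frac{q_i}{p_i}\chi_i,\qquad \mu=\frac{\beta s}{s+(1+\epsilon)R}.$$

Lemma 3 gives $q_i\le p_i$, so $Y'\le Y$. Jensen's inequality with the weights $\tau_i$ gives $\mathbb EY'=\sum\tau_iq_i\ge\mu$. The choice of $s$ gives $(1-\epsilon)\mu\ge\rho^2$.

We have $q_i\le2\mu/\epsilon$. Because $s\ge1$, we also have $1/p_i\le(1+\kappa_i)/\beta$. So the $i$th summand of $Y'$ has standard deviation at most

$$\tau_i\frac{q_i}{p_i}\le\frac{2\mu}{\epsilon\beta}\big(\tau_i+\|u_i\|\big).$$

Put $\hat u_i=u_i/\|u_i\|$, with $\hat u_i=0$ if $u_i=0$. Each $\chi_i$ is an even function of $\langle\hat u_i,g\rangle$, and is constant when $u_i=0$. The covariance inequality for even functions gives

$$\operatorname{Var}Y'\le\Big(\frac{2\mu}{\epsilon\beta}\Big)^2\sum_{i,j}(\tau_i+\|u_i\|)(\tau_j+\|u_j\|)\langle\hat u_i,\hat u_j\rangle^2=\Big(\frac{2\mu}{\epsilon\beta}\Big)^2\|D_1+D_2\|_F^2,$$

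where $D_1=\sum\tau_i\hat u_i\hat u_i^\top$ and $D_2=\sum\|u_i\|\hat u_i\hat u_i^\top$. The triangle inequality gives $\|D_1\|_F\le1$.

For $D_2$ we use the Gaussian projection argument of Rietz (16); see also (17). The vector $W=\sum_iu_i\operatorname{sgn}\langle u_i,g\rangle$ is the projection onto $y^\perp$ of $A^\top f$ for some $f\in[-1,1]^I$. So $\|W\|\le\lambda=1$. Also $\mathbb E[Wg^\top]=\beta D_2$. The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality, applied to each coordinate of $W$, gives
$$\beta^2\|D_2\|_F^2\le\mathbb E\|W\|^2\le1.$$

Therefore
$$\operatorname{sd}(Y')\le\frac{2\mu}{\epsilon\beta}\Big(1+\frac1\beta\Big)<\frac{6\mu}\epsilon .$$
Cantelli's inequality with $t=\epsilon\mu$ now gives

$$\mathbb P(Y\ge\rho^2)\ge\mathbb P\big(Y'>(1-\epsilon)\mu\big)\ge\frac{\epsilon^4}{\epsilon^4+36}\ge\frac{\epsilon^4}{37}. \qquad ∎$$

### C. Proof of Corollary 1

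Let $p^\star$ be the infimum of $\mathbb P(V\ge\rho\lambda)$ over $I\times J$ tables, for one Gaussian start. Since $1-e^{-Kp}\le1-(1-p)^K\le Kp$, we have
$$\frac1{2p^\star}\le K^\star\le\Big\lceil\frac1{p^\star}\Big\rceil .$$

For the upper bounds, use Proposition 2 with $r\le d$; tables with $A=0$ are trivial. Taking $\epsilon=1/10$ gives $s\le\max\{1,\,3.3\rho^3\sqrt d\}$, so $\log(1/p^\star)=O(1+d\rho^6)$. In the asymptotic regime, use $-\log\bar\Phi(s)\sim s^2/2$ with $\epsilon$ fixed, and then let $\epsilon\downarrow0$. The resulting constant is $1/(2\beta^4)=\pi^2/8$.

For the lower bounds, let $m=2\lfloor d/2\rfloor$ and embed $A_\theta$ by Eq. [2]. Choose a rational $\theta$ between $\rho/(1+\rho^2)$ and $\rho/\sqrt{1+\rho^2}$, so that $\theta\sqrt{1+\theta^2}\le\rho$. Proposition 1 gives
$$\log\frac1{p^\star}\ge\frac{m\theta^6}{2(\beta+\theta)^2(1+\theta^2)^2}-\log6 .$$
Together with $K^\star\ge1$, this proves the first claim. In the asymptotic regime the constant is $1/(2\beta^2)=\pi/4$. ∎

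### D. Proof of Proposition 3

Let $m=2\lfloor d/2\rfloor\ge2d/3$. We may assume $m\ge4$, since otherwise the claimed bound exceeds 1. Choose $\theta\in[\rho/2,2\rho/3]$ of the form $2t/(1+t^2)$ with $t$ rational. Then $\theta\le1/3$, and both $\theta$ and $\sqrt{1-\theta^2}$ are rational.

*The matrix.* In case (a), set $B=A_\theta$ and $\delta=0$.

In case (b), set $k=\lceil9/\theta\rceil$ and $\delta=\sqrt{1-\theta^2}/k\le\theta/9$. Form $B$ by stacking $k^2$ copies of $A_\theta/k^2$ and one copy of $\delta Q$. It has $(k^2+1)m\le350J/\rho^2$ rows, and

$$B^\top B=\frac{\theta^2Q+\Pi}{k^2}+\frac{(1-\theta^2)Q}{k^2}=\frac H{k^2}. \qquad [5]$$

In both cases $B$ is rational, has zero row and column sums, and has spectral norm at most 1. Also $\lambda(B)\ge\|Bz\|_1/\sqrt m=\sqrt m$.

*The trapped starts.* Let $G$ be the set of unit vectors $c\perp\mathbf 1$ such that $A_\theta c$ has no zero entry and $f=\operatorname{sgn}(A_\theta c)$ satisfies $\max(|\bar f|,|b|)<0.57\,\theta^2$. This set is open in the unit sphere of $\mathbf 1^\perp$. Lemma 1 with $x=\theta^3/2$ shows that its uniform measure is at least $1-6e^{-m\theta^6/8}$.

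Fix a start in $G$, with its sign vector $f$. For any $c\in\mathcal C_f$, the next iterate is proportional to

$$v=B^\top\operatorname{sgn}(Bc)=A_\theta f+\delta Qf'$$

for some sign vector $f'$. We have $A_\theta Q=\theta Q$ and $\|Qf'\|_\infty\le3$. Eq. [3] then gives

$$f_i(A_\theta v)_i\ge\theta^2(1-|\bar f|)-|b|-3\theta\delta\ge\theta^2(1-0.07-0.57-0.34)>0 .$$

So the run stays in $\mathcal C_f$. Every unit vector $c\in\mathcal C_f$ satisfies

$$\|Bc\|_1=\langle v,c\rangle\le\|v\|\le\sqrt m\,\big(\sqrt{\theta^2+b^2}+\delta\big)\le1.2\,\theta\sqrt m .$$

Hence $V<\rho\lambda(B)$ from every start in $G$.

*Hiding the orientation.* We average over a family of tables, as in Yao's principle (18). Let $\mathcal O$ be the group of rotations of $\mathbb R^m$ that fix $\mathbf 1$. It acts transitively on the unit sphere of $\mathbf 1^\perp$. Its rational points are dense: take Cayley transforms of rational skew-symmetric matrices that annihilate $\mathbf 1$.

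Choose a compact set $G'\subset G$ of measure at least $1-7e^{-m\theta^6/8}$. Draw a Haar-distributed $O_0\in\mathcal O$, and round it to the nearest point $O$ of a finite net of rational points of $\mathcal O$. If the net is fine enough, then $O_0c\in G'$ implies $Oc\in G$ for every unit $c\perp\mathbf 1$. So for every such $c$,

$$\mathbb P(Oc\notin G)\le7e^{-m\theta^6/8}\le7e^{-d\rho^6/768}.$$

Embed the finitely many matrices $BO$ by Eq. [2], using the same $N$ for all of them. The resulting tables have identical margins. In case (b), Eq. [5] and $O^\top HO=H$ show that they also share both Gram matrices. So the rule assigns all of them the same start distribution.

Let $c$ denote the first $m$ coordinates of the start. If $Hc=0$, then $f^{(1)}=-\mathbf 1$ and $V=0$. Otherwise, the run on $BO$ from $c$ has the same values as the run on $B$ from $OHc/\|Hc\|$, and $\lambda(BO)=\lambda(B)$. The start is independent of $O$, so the success probability averaged over $O$ is at most $7e^{-d\rho^6/768}$. At least one table in the family satisfies this bound. ∎

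### E. Proof of Proposition 4

Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. Let $B$ have the $4k$ rows $\pm4e_j\pm e_0$ for $1\le j\le k$, followed by $I-4k$ zero rows. Form the table

$$X=\big[\,4\cdot\mathbf 1\mathbf 1^\top+B,\ \ 16\cdot\mathbf 1\mathbf 1^\top-B\,\big],$$

and append $J-2k-2$ columns of ones. Its row totals are equal, and its residual matrix is proportional to $[2B,-B,0]$. So $\|\tilde X^\top f\|$ is a fixed multiple of $\|B^\top f\|$.

A sign start gives $f^{(1)}=\operatorname{sgn}(By)$ for some $y\in\{\pm1,\pm3\}^{k+1}$. Since $4|y_j|>|y_0|$, the sign of each nonzero row is decided by its $e_j$ term. Hence
$$B^\top f^{(1)}=16\sum_{j\ge1}\operatorname{sgn}(y_j)e_j .$$
The next row scores are $\operatorname{sgn}(BB^\top f^{(1)})=f^{(1)}$. So the run stops with $\|B^\top f^{(1)}\|=16\sqrt k$. On the other hand, $\max_f\|B^\top f\|\ge\|Be_0\|_1=4k$. The ratio is at most $4/\sqrt k$.

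For the converse, let $c$ be a random sign start and $y$ a unit maximizer. We have $\mathbb E\langle c,y\rangle^2=1$ and $\mathbb E\langle c,y\rangle^4\le3$. Paley–Zygmund gives $|\langle c,y\rangle|\ge1/2$ with probability at least $3/16$. Since $\mathbb E\|Pc\|^2=r$, Markov's inequality gives $\|Pc\|\le4\sqrt r$ except with probability $1/16$. When both events occur, Lemma 2 gives $V\ge\lambda/(8\sqrt r)$. ∎

### F. Proof of Proposition 5

Assume $A\ne0$, and scale so that $\lambda_\infty=\sqrt J$. Let $c^\star\in\{\pm1\}^J$ be a maximizer and put $y=c^\star/\sqrt J$, so that $h(y)=1$. In the notation of Section 8.B,

$$V\ge\|v\|_1\ge\sqrt J\,|\langle v,y\rangle| .$$

*Case 1: $T\ge5\rho\sqrt J$.* Let $g'$ have coordinates $\operatorname{sgn}(g_j)(|g_j|-1)_+$. These are independent and centered, with standard deviation below $0.39$. So $\mathbb Eh(g')\le0.39\,T$. Since $\|g-g'\|_\infty\le1$,
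$$h(g)=\langle v,g\rangle\le\|v\|_1+h(g').$$
Thus $\|v\|_1\ge Z$, where $Z=(h(g)-h(g'))_+$. Eq. [4] gives $\mathbb EZ\ge0.4\,T$ and $\mathbb EZ^2\le T^2$. By Paley–Zygmund, $Z\ge T/5\ge\rho\lambda_\infty$ with probability at least $1/25$.

*Case 2: $T<5\rho\sqrt J$.* Apply Lemma 3 with $s=34\rho^2\sqrt J$. By Jensen's inequality and $\rho\le1/4$,

$$\mathbb EY\ge\frac{\beta s}{s+T}\ge\frac{34\beta\rho}{34\rho+5}\ge2\rho .$$

Since $Y\le1$, this implies $\mathbb P(Y\ge\rho)\ge\rho$. Lemma 3 gives $V\ge\rho\lambda_\infty$ with probability at least $\rho\,\bar\Phi(s)$.

*The hard table.* Let $m=2\lfloor d/2\rfloor$, choose a rational $\theta\in[\rho/2,3\rho/4]$, and embed $A_\theta$ by Eq. [2]. Apply Lemma 1 with $x=\theta^2/2$. Since $\beta+\theta<1$, we obtain $\max(|\bar f|,|b|)<\theta/2$, except with probability
$$6e^{-m\theta^4/8}\le6e^{-d\rho^4/192}.$$
Eq. [3] then gives $\operatorname{sgn}(A_\theta f)=f$. So all row and column iterates equal $f$, and $V\le m(\theta+\theta^2/4)<\rho m=\rho\lambda_\infty$. ∎

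### G. Proof of Proposition 6

*The alternative.* Put

$$L=2\log J,\qquad x=\sqrt{2\log(JK)/J},\qquad n=\lceil JL^2x\rceil,\qquad \eta=L/n .$$

Then $x\to0$, $\eta\le x$, and $\eta\sqrt{nJ}\sim x^{-1/2}$.

Take two marker rows, labeled $+$ and $-$, and $(nJ)^3$ background rows. Fix balanced labels $z\in\{\pm1\}^J$. Each count in column $j$ falls on marker row $z_j$ with probability $\eta$, and otherwise on a uniformly chosen background row.

Let $N_j$ be the marker count in training column $j$. We have $\mathbb P(N_j=0)\le e^{-L}$, and the Chernoff bound gives $\mathbb P(N_j>3L)\le(e^2/27)^L\le e^{-L}$. Some two background counts share a row with probability at most $1/(nJ)$. So with probability $1-O(1/J)$, every observed background row is a singleton and $1\le N_j\le3L$ for all $j$. We work on this event.

Column totals are equal, so $\tilde X=XH/\sqrt n$, with $H$ as in Section 8.A for $m=J$. Thus
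$$\tilde X^\top f=Hw/\sqrt n,\qquad w=X^\top f\in[-n,n]^J .$$

*Exact maximizers.* We have $\|Hw\|\le n\sqrt J$, with equality exactly when $w\in\{\pm n\}^J$ and $\mathbf 1^\top w=0$. Equality is attained by scoring each observed row with the label of the group in which it appears.

Conversely, $|w_j|=n$ forces $f$ to be a constant sign on the support of column $j$, and that support contains the marker row $z_j$. Balance then forces the two marker scores to differ. Every maximizer therefore has $f_+=-f_-\in\{\pm1\}$ and $c=\pm z/\sqrt J$.

*Random starts.* Put $\sigma=\operatorname{sgn}(Hc^{(0)})$. Except with probability $6Ke^{-Jx^2/2}=6/J$, all $K$ starts are such that $Hc^{(0)}$ has no zero entry and

$$|\mathbf 1^\top\sigma|\le2xJ,\qquad |z^\top\sigma|\le2xJ .$$

For Gaussian starts this is Lemma 1 with $\theta=1$. For sign starts it follows from Hoeffding's inequality, because $\sigma=c^{(0)}$ unless $c^{(0)}$ is constant.

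Suppose the current vector $c$ satisfies $\operatorname{sgn}(Hc)=\sigma$. Every background singleton in column $j$ then receives the score $\sigma_j$. Whatever the marker scores are,
$$|w_j/n-\sigma_j|\le2N_j/n\le6x .$$
It follows that $\|Hw/n-\sigma\|_\infty\le14x$. For large $J$, the next iterate $c=Hw/\|Hw\|$ again satisfies $\operatorname{sgn}(Hc)=\sigma$.

By induction, every iterate of every run satisfies

$$\frac{|z^\top c|}{\sqrt J}\le\frac{16x}{1-14x}.$$

Each also has training value at least $(1-14x)\lambda$.

*The held-out statistic.* Condition on the training table and the selected scores. In both cases $c$ is a unit vector orthogonal to $\mathbf 1$. The background distribution is common to all columns, so it contributes nothing to the mean of $S$. Hence

$$\mathbb ES=\tfrac14\,\eta\sqrt n\,(f_+-f_-)\,z^\top c .$$

Each test count in column $j$ contributes an independent term whose range has length at most $|c_j|/\sqrt n$. The squares of these lengths sum to 1, so $\mathbb P(|S-\mathbb ES|\ge t)\le2e^{-2t^2}$. The test rejects when $|S|\ge s_\alpha$, where $s_\alpha=\sqrt{\log(2/\alpha)/2}$.

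For an exact maximizer, $|\mathbb ES|\sim x^{-1/2}/2\to\infty$, so the power tends to 1. For any of the iterates, $|\mathbb ES|=O(x^{1/2})\to0$. The power is then at most
$$2e^{-2(s_\alpha-o(1))^2}+O(1/J)=\alpha+o(1). \qquad ∎$$
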